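# Exact Error Exponents of Neural Active Learning: What Uncertainty and Diversity Each Contribute

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling labels the point on which the current network is least confident. We determine its exact rate of convergence for networks of any fixed depth and width, including ReLU networks and transformers, when training returns a sample from the posterior. For a generic teacher, any positive continuous input density and large enough pools, the test error after $T$ labels is $e^{-(\lambda+o(1))T}$, with an explicit exponent $\lambda>0$. No seed set or forced exploration is needed, and labels may be flipped at random. Without noise, each label yields one half nat of information, and $\lambda$ records how evenly this information is spread over the $k$ degrees of freedom of the decision boundary. A diversity step based on gradient embeddings evens the spread and brings $\lambda$ arbitrarily close to $1/(2k)$. We also prove that the best exponent of any strategy is the capacity of the label channel divided by $k$. Uncertainty combined with diversity attains at least two thirds of this optimum at every noise level, whereas passive learning has error of order at least $1/T$.

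## 1 Introduction

Neural active learning (NAL) alternates between training a network and choosing the next examples to label. Most methods choose by *uncertainty*, which favors points near the current decision boundary (Lewis & Gale, 1994), by *diversity*, which favors points with dissimilar representations, or by both (Ash et al., 2020).

Bu et al. (2024) asked why these criteria work and how they are related. They studied one querying round for a two-layer network on data with a common feature and a rare feature of frequency $p$. In that model both criteria select the rare feature, and both save a factor of order $1/p$ in labels. The larger hope for active learning is a saving that grows without bound, from order $1/\varepsilon$ labels to order $\ln(1/\varepsilon)$ for test error $\varepsilon$. For margin-based querying, such guarantees have largely been confined to linear classifiers.

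> **Essential Questions**
>
> 1. Does plain uncertainty sampling, run for many rounds, save exponentially many labels for deep networks?
> 2. What does diversity add, and how far are these heuristics from the best possible strategy?

### 1.1 Our Contribution

We answer both questions for networks trained by posterior sampling, in the limit of many labels.

- **The exact exponent of uncertainty sampling** (Theorem 3.2). The test error decays exponentially, and we compute the exponent with matching upper and lower bounds.
- **The role of diversity** (Proposition 3.3). Uncertainty sampling is held back by the part of the boundary that gets the fewest queries per degree of freedom. A diversity step removes this bottleneck. Over many rounds, the two criteria therefore do different jobs.
- **The optimal label complexity** (Theorem 3.4 and Corollary 3.5). We determine it, including the leading constant. Without noise, uncertainty with diversity needs about $2k\ln(1/\varepsilon)$ labels, and the optimum is $k\log_2(1/\varepsilon)$.

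The analysis rests on the following observation.

> **Uniform Rank Principle**
>
> Along a short line crossing the decision boundary, the networks in the posterior are ordered by where they change sign. A trained network has a uniformly distributed rank in this order. Its least confident point therefore splits the posterior at a uniform quantile, whatever the architecture.

### 1.2 Related Work

**Uncertainty Sampling.** Margin-based algorithms with designed thresholds learn halfspaces at an exponential rate (Dasgupta et al., 2005; Balcan et al., 2007; Balcan & Long, 2013). Analyses of uncertainty sampling itself identify its implicit objective or give polynomial rates (Mussmann & Liang, 2018; Raj & Bach, 2022; Liu & Li, 2023). The rule can miss whole regions (Dasgupta & Hsu, 2008), and it can lose to passive learning at small budgets (Tifrea et al., 2023).

**Neural Active Learning.** Besides Bu et al. (2024), guarantees are known for a max-min rule in one dimension (Karzand & Nowak, 2020), for disagreement-based and abstaining learners (Zhu & Nowak, 2022), and for volume reduction by cutting planes (Zhang et al., 2025). Balcan et al. (2010) and Friedman (2009) prove target-dependent exponential rates for broad classes, including smoothly parametrized ones, using algorithms built on disagreement. We adopt their asymptotic viewpoint. These works do not give the rate of the least-confidence rule or a sharp exponent. Our diversity step is a leverage-score variant of BADGE (Ash et al., 2020), and the subspace condition it enforces is the one behind Forster's transform (Forster, 2002).

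**Information Gain in Learning Theory.** The link between constant information gain and exponential decay is due to Seung et al. (1992) and Freund et al. (1997), who established it for query by committee on thresholds and perceptron-type classes. Posterior bisection attains channel capacity in one dimension (Horstein, 1963; Burnashev & Zigangirov, 1974), and Rodriguez & Ludkovski (2020) query random posterior quantiles for root finding. Our optimal strategy is a form of generalized binary search (Nowak, 2011; Houlsby et al., 2011; Naghshvar et al., 2013). The matching lower bound is a classical counting argument (Kulkarni et al., 1993). Exchanging the teacher with a posterior sample is standard in the study of Thompson sampling (Russo & Van Roy, 2016).

## 2 Problem Settings

**Notations.** Logarithms are natural, $\mathsf H$ is the binary entropy, and $[M]=\{1,\dots,M\}$. We write $|\cdot|$ for the sup norm and $\|\cdot\|$ for the Euclidean norm. The constants $K,c>0$ do not depend on $T$ and may change from line to line.

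### 2.1 Data Distribution

**Definition 2.1.** Let $\mathcal X\subseteq\mathbb R^d$, $d\ge2$, be a connected open semialgebraic set, such as a cube or $\mathbb R^d$. Inputs follow a law $\mu$ with a continuous positive density $\varphi$ on $\mathcal X$. A query at $x$ returns the teacher's label $h_{\theta^*}(x)$, flipped independently with probability $\eta\in[0,1/2)$.

### 2.2 Querying Algorithms

**Neural Setting.** The network is a continuous function $f(\theta,x)=f_0(\theta',x)+b$ with parameters $\theta=(\theta',b)\in\mathbb R^W$. It predicts $h_\theta(x)=+1$ if $f(\theta,x)>0$, and $-1$ otherwise.

We assume that $f$ is definable in an o-minimal expansion of the real field with analytic cell decomposition. This covers continuous networks composed of arithmetic operations, $\max$, $\exp$, $\ln$, roots and $\operatorname{erf}$ (van den Dries & Miller, 1994; Lion & Speissegger, 2000). In particular it covers ReLU, tanh, GELU, convolution, pooling, layer normalization and softmax attention.

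**Training Setting.** Fix a prior $\pi$ with a density on $\mathbb R^W$. After $t$ labels, training returns a fresh sample $\theta_t$ from
$$\pi_t(d\theta)\ \propto\ \Big(\frac{\eta}{1-\eta}\Big)^{\#\{j\le t:\ h_\theta(x_j)\ne y_j\}}\pi(d\theta),\qquad 0^0:=1 .$$
For a Gaussian prior, this is the Gibbs law of the training error with weight decay. For $\eta=0$, it gives a random network that fits the data.

The teacher $\theta^*$ is drawn from any law $\pi^*\ll\pi$ under which both classes almost surely have positive $\mu$-measure. The learner does not know $\pi^*$. With a Gaussian prior, any such law with a density is allowed.

**Querying Setting.** Each pool consists of $N$ fresh independent points from $\mu$, where $(\ln N)/T\to\kappa\in(0,\infty]$.

> **Algorithm 1.** Fix $m\ge1$. For $t=0,\dots,T-1$:
>
> 1. Train $\theta_t\sim\pi_t$.
> 2. From each of $m$ pools, take the point $x^{(j)}$ that minimizes $|f(\theta_t,x)|$.
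> 3. Let $g_j$ be $\nabla_\theta f(\theta_t,x^{(j)})$ scaled to unit length, and set $\ell_j=g_j^\top\big(\mathrm{Id}+\sum_l g_lg_l^\top\big)^{-1}g_j$.
> 4. Choose $x_{t+1}=x^{(j)}$ with probability proportional to $\ell_j$, and query its label $y_{t+1}$.
>
> Return $\theta_T\sim\pi_T$.

The case $m=1$ is plain **Uncertainty Sampling**, which coincides with the least-confidence, margin and entropy rules. We call the case $m>1$ **Diversified Uncertainty Sampling**.

**Testing Setting.** The test error of a classifier $h$ is $\operatorname{err}(h)=\mu(h\ne h_{\theta^*})$.

## 3 Theoretical Results

Suppose a point is positive with posterior probability $q$. Its label then carries
$$G(q)=\mathsf H\big(\eta+(1-2\eta)q\big)-\mathsf H(\eta)=\sum_{n\ge1}\frac{(1-2\eta)^{2n}\,\big(1-(2q-1)^{2n}\big)}{2n(2n-1)}$$
nats of information. Define
$$\mathsf I=\int_0^1G(q)\,dq,\qquad \mathsf C=G(1/2)=\ln2-\mathsf H(\eta).$$
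The number $\mathsf C$ is the capacity of the label channel. Integrating term by term gives $\mathsf I\ge\frac23\mathsf C$. For $\eta=0$ we have $\mathsf I=1/2$ and $\mathsf C=\ln2$.

**Definition 3.1.** Let $\nu_\theta$ be the probability law on the boundary $\{f(\theta,\cdot)=0\}$ whose surface density is proportional to $\varphi/\|\nabla_xf\|$. Let $\nu^m_\theta$ be the law of the point chosen by steps 3 and 4 from $m$ independent draws of $\nu_\theta$. Average over the networks that compute the teacher's classifier:
$$\bar\nu=\mathbb E_{\theta\sim\pi}\big[\nu^m_\theta\ \big|\ h_\theta=h_{\theta^*}\text{ a.e.}\big].$$
Let $g(x)=\nabla_\theta f(\theta^*,x)$, and let $V^*$ be the smallest subspace containing $g(x)$ for $\bar\nu$-almost every $x$. The *boundary dimension* and the *balance* are
$$k=\dim V^*,\qquad \alpha_m=\min_{\text{subspaces }V\subsetneq V^*}\frac{\bar\nu\big(g(x)\notin V\big)}{k-\dim V}.$$

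Appendices A.1 and A.2 show that these objects are almost surely well defined. They also show that $1\le k\le W$, that $k$ does not depend on $m$, and that $0<\alpha_m\le1/k$. The balance is the smallest share of queries per degree of freedom.

**Theorem 3.2 (Exact Exponent).** For every $m\ge1$, Algorithm 1 satisfies
$$-\frac1T\ln\operatorname{err}(h_{\theta_T})\ \longrightarrow\ \min\{\mathsf I\,\alpha_m,\ \kappa\}\qquad\text{in probability as }T\to\infty .$$

The next result says when diversity is needed.

**Proposition 3.3 (Role of Diversity).** Almost surely:

1. If $f$ is real analytic and the teacher's boundary is connected, then $\alpha_1=1/k$.
2. For every architecture, $\alpha_m\to1/k$ as $m\to\infty$.
3. Let $f=\max\{\langle w_1,x\rangle+b_1,\langle w_2,x\rangle\}+b$ on $\mathbb R^d$. For $m=1$, let $p\le1/2$ be the $\bar\nu$-mass of the lighter of the two facets. Then $k=2d$ and $\alpha_1=p/d$.

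In case 1, with no noise and large pools, Uncertainty Sampling has error $e^{-(1+o(1))T/(2k)}$. In case 3, diversity multiplies the exponent by a factor tending to $1/(2p)$.

We now compare with all strategies, which may return any classifier $\hat h$.

**Theorem 3.4 (Optimal Exponent).**

1. For every strategy that labels $T$ points from the pools, and every $\xi>0$,
$$\mathbb P\Big(-\tfrac1T\ln\operatorname{err}(\hat h)>\min\{\mathsf C/k,\kappa\}+\xi\Big)\to0 .$$
The bound $\mathsf C/k$ holds even if the strategy may query arbitrary points of $\mathcal X$.
2. Some pool-based strategy has $-\frac1T\ln\operatorname{err}(\hat h)\to\min\{\mathsf C/k,\kappa\}$ in probability.
3. If the $T$ pool points are chosen without seeing any label, then $\lim_{c\to0}\limsup_T\mathbb P(\operatorname{err}(\hat h)\le c/T)=0$.

To convert exponents into label counts, fix $\xi>0$ and take $N=\lceil\varepsilon^{-1-\xi}\rceil$ and $T=\lceil\tau\ln(1/\varepsilon)\rceil$. Say that a method has label complexity $\tau^*\ln(1/\varepsilon)$ if, up to events of vanishing probability as $\varepsilon\to0$, it reaches error $\varepsilon$ when $\tau>\tau^*$ and fails when $\tau<\tau^*$. Substituting $\kappa=(1+\xi)/\tau$ gives the following.

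**Corollary 3.5 (Label Complexity).**

| Method | Labels for test error $\varepsilon$ |
|---|---|
| Random Sampling, or any label-independent selection | $\Omega(1/\varepsilon)$ |
| Uncertainty Sampling | $\ln(1/\varepsilon)/(\mathsf I\alpha_1)$ |
| Diversified Uncertainty Sampling, in the limit $m\to\infty$ | $k\ln(1/\varepsilon)/\mathsf I$ |
| Best possible strategy | $k\ln(1/\varepsilon)/\mathsf C$ |

The last two rows differ by a factor of at most $3/2$. Without noise the factor is $2\ln2\approx1.39$.

## 4 Proof Sketch

The proof has to overcome three difficulties.

- Many parameter vectors give the same classifier, and the posterior is far from convex.
- The rule never explores on purpose, so it might overlook part of the boundary.
- A steady flow of information need not reduce the error, because it may all go to a part of the boundary that is already accurate.

### 4.1 Decision Boundary Analysis

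We describe classifiers by coordinates $u\in\mathbb R^k$, and we split the boundary into analytic graphs $s=\psi_i(u,z)$, called *pieces*. A set $A$ of pieces determines $r(A)$ of the $k$ coordinates and receives a share $w(A)$ of the queries. In these terms, $\alpha_m$ is the minimum of $w(A^c)/(k-r(A))$.

### 4.2 Rank-based Querying Analysis

Take two distinct classifiers that are not both constant. One of them has an oriented piece of boundary that the other lacks, and queries there tell them apart. So two distinct classifiers cannot both keep posterior mass nearby, and no region is missed (Lemma A.4).

Near the teacher, fix a resolution. At almost every time, the posterior of each piece is either concentrated or spread out at that resolution (Lemma A.7). When it is spread out, the uniform rank principle applies, and a query on that piece yields $\mathsf I$ nats (Lemma A.8).

### 4.3 Information-based Test Error Analysis

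Suppose all pieces are known to accuracy $e^{-a_1T}$, and those in $A$ to the finer accuracy $e^{-a_2T}$. Then $(k-r(A))(a_2-a_1)T$ nats remain to be learned at the finer accuracy. They arrive at rate $\mathsf I\,w(A^c)$ until another piece reaches that accuracy. A differentiation argument turns these inequalities into the exponent $\mathsf I\alpha_m$ (Lemmas A.9 and A.10). A change of measure shows that the exponent is no larger.

## 5 Potential Extension and Implication for Practical NALs

**Extra Width Is Free at Leading Order.** Take a one-hidden-layer ReLU network with biases, a bounded domain and a Gaussian prior. A narrower teacher with $W_0$ parameters, drawn from a density, fits our setting once we append random units that are inactive on $\mathcal X$. The gradients in those units vanish, so $k\le W_0$ however wide the student is.

**Weak Features and Rare Features.** Uncertainty Sampling weights the boundary by $\varphi/\|\nabla_xf\|$. It therefore favors places where the logit is flat, in line with the preference for weak features found by Bu et al. (2024). It does not correct for places where data are rare. The diversity step does.

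**Scope.** Our results are asymptotic for a fixed architecture, and they do not bound the number of labels spent before the exponential regime starts. They assume exact posterior samples, a known noise rate, fresh pools and a teacher that the network can represent. They make no claim about running time or about finite-time gradient descent.

## 6 Conclusion

For networks trained by posterior sampling, uncertainty supplies a fixed amount of information per label, and diversity spreads it evenly over the decision boundary. The first effect gives exponential savings for every architecture in our class. The two together come within a factor of $3/2$ of the optimal label complexity.

## A Proofs of Main Results

All our conclusions survive an absolutely continuous change of the teacher's law. We therefore take $\theta^*\sim\pi$ and prove them on the event that the teacher's classifier is not almost everywhere constant. Let $\mathcal F_t$ be generated by the first $t$ labeled points. Then $\pi_t$ is the conditional law of $\theta^*$ given $\mathcal F_t$, and the next query is independent of $\theta^*$ given $\mathcal F_t$.

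We use the following standard facts about definable sets (see van den Dries, 1998).

- **Cells.** Given finitely many definable sets and functions on $\mathbb R^n$, there is a finite cylindrical partition into cells that respects the sets and on which the functions are analytic. Each cell is an analytic graph, or a band between consecutive graphs, over a cell of $\mathbb R^{n-1}$. Cells and their fibers are connected. A coordinate projection maps a $k$-dimensional cell onto an open subset of $\mathbb R^k$, with analytic inverse.
- **Dimension.** A definable subset of $\mathbb R^n$ is null exactly when its dimension is below $n$. Closure preserves dimension. The image of a smooth definable map of constant rank $k$ has dimension $k$. A closed definable set of dimension at most $n-2$ does not disconnect a connected open subset of $\mathbb R^n$.
- **Finiteness.** The members of a definable family have a uniformly bounded number of connected components.
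- **Choice.** A definable equivalence relation has a definable choice of representatives.

### A.1 Decision Boundary Analysis

Let $O$ be an open definable set of full measure on which $f_0$ is analytic. By Fubini's theorem, almost every direction in $\mathbb R^d$ is orthogonal to a nonzero $\nabla_xf$ only on a null subset of $O$. Rotate such a direction to the last axis, and write $x=(z,s)$ with *site* $z\in\mathbb R^{d-1}$ and *height* $s\in\mathbb R$. Call $x$ *regular* for $\theta$ if $(\theta',x)\in O$ and $\partial_sf(\theta,x)\ne0$.

**Lemma A.1.** For Lebesgue-almost every $\theta$, called *generic*, the non-regular zeros of $f(\theta,\cdot)$ have dimension at most $d-2$, and as $\zeta\downarrow0$,
$$\mu\big(|f(\theta,\cdot)|\le\zeta\big)=2\Lambda_\theta\zeta+o(\zeta),\qquad \Lambda_\theta=\int\sum_{s:\ (z,s)\text{ is a regular zero}}\frac{\varphi}{|\partial_sf|}\,dz<\infty .$$

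*Proof.* On its critical set in $O$, the function $f_0(\theta',\cdot)$ takes finitely many values, because it is constant on each cell of that set. So for almost every $\theta'$, the non-regular points lie in finitely many level sets together with a definable set of dimension at most $d-1$. The latter set meets all but finitely many level sets in dimension at most $d-2$. This proves the first claim.

Now change variables from $s$ to $f_0$ on the regular set. The law of $f_0(\theta',x)$ under $\mu$ consists of finitely many atoms and a density whose value at $-b$ is $\Lambda_{(\theta',b)}$. Lebesgue's differentiation theorem gives the second claim for almost every $b$. ∎

**Lemma A.2.** There are finitely many open definable sets $U\subseteq\mathbb R^{k_U}$, called *strata*, and a definable family of classifiers $h_u$ indexed by their disjoint union $\mathcal U$. Distinct indices give classifiers that differ on a set of positive measure. A map $\theta\mapsto u(\theta)$ is defined on an open set of full measure, is locally an analytic submersion, and satisfies $h_\theta=h_{u(\theta)}$ almost everywhere.

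Each stratum has finitely many *pieces* $i\in[M]$. Piece $i$ is the graph of an analytic function $\psi_i$ on an open set $D_i\subseteq U\times\mathbb R^{d-1}$ with nonempty connected fibers $D_i(u)$. It carries an orientation $o_i=\pm1$. The following hold.

1. The pieces are disjoint subsets of $U\times\mathcal X$. Near a point of piece $i$, $h_u(z,s)=+1$ exactly when $o_i(s-\psi_i(u,z))>0$.
2. For each $u$ and almost every $z$, the label is constant near any point $(u,z,s)\in U\times\mathcal X$ that is not on a piece, except possibly on one analytic graph.
3. For generic $\theta$, the zero set of $f(\theta,\cdot)$ consists of the pieces of $u(\theta)$ and a set of dimension at most $d-2$.
4. For $A\subseteq[M]$, the rank $r(A)=\dim\operatorname{span}\{\nabla_u\psi_i(u,z):i\in A,\ z\in D_i(u)\}$ does not depend on $u\in U$. Moreover $r([M])=k_U$.

*Proof.* **Strata.** Almost-everywhere equality of $h_\theta$ and $h_{\tilde\theta}$ is a definable relation, since it says that their disagreement set has empty interior. Let $\operatorname{rep}(\theta)$ be a definable representative. Up to a null set, $\mathbb R^W$ is a union of definable open sets $\Theta_k$ on which $\operatorname{rep}$ is analytic of rank $k$.

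Decompose $\operatorname{rep}(\Theta_k)\setminus\bigcup_{j<k}\operatorname{rep}(\Theta_j)$ into cells, and keep those of dimension $k$. By the constant rank theorem, sets of dimension below $k$ have null preimage in $\Theta_k$. So almost every $\theta\in\Theta_k$ is interior to the preimage of a kept cell. Parametrize that cell by an analytic map $\iota$, put $u=\iota^{-1}\circ\operatorname{rep}$ on this interior, and put $h_u=h_{\iota(u)}$. The map $u(\cdot)$ is a submersion. Let $U$ be its image. By Fubini's theorem, almost every point of $U$ has a generic preimage.

**Pieces.** Take a cell decomposition in the variables $(u,z,s)$ that respects $U\times\mathcal X$ and $\{h_u(x)=+1\}$, and replace $U$ by its open cells. The pieces are those graphs over open cells that lie in $U\times\mathcal X$ and separate bands with different labels. By continuity, $f(\theta,\cdot)$ vanishes on the pieces of $u$ whenever $h_\theta=h_u$ almost everywhere. Claims 1 and 2 follow.

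For almost every $z$, the functions $h_\theta(z,\cdot)$ and $h_{u(\theta)}(z,\cdot)$ agree outside a finite set, so every regular zero above $z$ lies on a piece. The remaining sites have dimension at most $d-2$, and each has finitely many regular zeros above it. With Lemma A.1, this gives claim 3. Since sets of dimension at most $d-2$ do not disconnect, we also obtain:

$(*)$ If $u$ has a generic preimage, then $h_u$ is almost everywhere constant on each connected open subset of $\mathcal X$ that avoids its pieces.

**Ranks.** The ranks are definable functions of $u$. Subdivide $U$ and discard a null set to make them constant. Suppose $r=r([M])<k_U$. Choose $r$ functions $\psi_i(\cdot,z)$ with independent gradients, and complete them to definable local coordinates. Along the last coordinate, every $\psi_i$ has zero derivative.

By Fubini's theorem, on some segment in that direction almost every point satisfies $(*)$. As $u$ runs along the segment, the map $(u,z)\mapsto(z,\psi_i(u,z))$ has rank $d-1$. So all the pieces stay inside one definable set of dimension at most $d-1$. The complement of its closure in $\mathcal X$ has full measure and finitely many components. By $(*)$, these infinitely many indices give only finitely many classifiers, a contradiction. ∎

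Differentiating the identity $f(\theta,(z,\psi_i(u(\theta),z)))=0$ at a regular zero gives
$$\nabla_\theta f=-\partial_sf\cdot Du(\theta)^\top\nabla_u\psi_i(u,z).\tag{1}$$
The map $Du^\top$ is injective, so the gradients on the pieces in $A$ span a space of dimension $r(A)$. In particular $k=k_U$. Since $\partial_bf=1$, a stratum with pieces has $k\ge1$. By claim 4 and $(*)$, a stratum without pieces is a single constant classifier.

Write $u^*=u(\theta^*)$ and $u_t=u(\theta_t)$, and regard $\pi$ and $\pi_t$ also as laws on $\mathcal U$. They have densities on each stratum, because $u(\cdot)$ is a submersion.

Pool points have a density, so Fubini's theorem lets us ignore labels on the graphs in Lemma A.2. For the same reason, the likelihood depends on $\theta$ only through $u(\theta)$. Hence the law of $\theta_t$ given $\mathcal F_t$ and $u_t=u$ is the prior conditioned on $u(\theta)=u$.

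### A.2 Querying Analysis

Given $u$ and $x=(z,s)$, let $i$ be the piece whose height at $z$ is closest to $s$. If $0<|s-\psi_i(u,z)|\le(\ln N)/N$, the *address* of $x$ is $(i,z,\operatorname{sign}(s-\psi_i(u,z)))$. Otherwise the address is void.

We regard boundary laws as laws of $(i,z)$. Thus $\nu_\theta$ has density $\varphi/(\Lambda_\theta|\partial_sf|)$, and $\bar\nu_u=\mathbb E[\nu_\theta^m\mid u(\theta)=u]$ has a positive density on every piece.

**Lemma A.3.** For $\pi$-almost every nonconstant $u$, the law of the query's address given $u_t=u$ converges in total variation to $\bar\nu_u\otimes\mathrm{Unif}\{\pm\}$ as $N\to\infty$.

*Proof.* Fix a generic $\theta$. The least confident point of a pool has density at least
$$N\varphi(x)\big(1-\mu(|f|\le|f(x)|)\big)^{N-1}.$$
Substitute $x=(z,\psi_i(u,z)+y/N)$. By Lemma A.1, the resulting lower bound on the density of $(i,z,y)$ tends to $\varphi\exp(-2\Lambda_\theta|\partial_sf||y|)$ almost everywhere. This limit is a probability density, is even in $y$, and has marginal $\nu_\theta$. Scheffé's argument gives convergence in total variation.

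The selection probabilities in step 4 are continuous functions of the gradients, and the gradients are continuous at regular points. So the selected address converges to $\nu_\theta^m\otimes\mathrm{Unif}\{\pm\}$. Finally, average over $\theta$ given $u$. ∎

Let $w_i>0$ be the $\bar\nu_u$-mass of piece $i$, and let $w(A)=\sum_{i\in A}w_i$. Then
$$\alpha_m=\min_{A:\ r(A)<k}\frac{w(A^c)}{k-r(A)}.\tag{2}$$
To see this, fix a subspace $V$. By (1) and analyticity on the connected set $D_i(u)$, on each piece the event $g\in V$ has full or zero measure. If $A$ collects the pieces where it has full measure, then $\bar\nu(g\notin V)=w(A^c)$ and $\dim V\ge r(A)$. Conversely, the gradients on any set $A$ span a subspace of dimension $r(A)$ that contains $g$ with probability at least $w(A)$. This proves (2), and hence $0<\alpha_m\le1/k$.

*Proof of Proposition 3.3.* (1) By Sard's theorem, for almost every bias the boundary is an analytic hypersurface. If it is connected, the analytic map $g$ lies in a proper subspace of $V^*$ only on a null set. Hence $\alpha_1=1/k$.

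(2) Let $\Sigma=\sum_jg_jg_j^\top$ for $m$ draws from $\nu_\theta$, and let $\Sigma_A$ be the part of this sum that comes from pieces in $A$. The total score of those draws is
$$\operatorname{tr}\big(\Sigma_A(\mathrm{Id}+\Sigma)^{-1}\big)\le\operatorname{tr}\big(\Sigma_A(\mathrm{Id}+\Sigma_A)^{-1}\big)\le r(A).$$
The matrix $\Sigma$ has rank at most $k$, and $\Sigma/m$ converges almost surely to a matrix of rank $k$. So $\sum_j\ell_j\to k$. Bounded convergence gives $\limsup_mw(A)\le r(A)/k$. Now apply (2).

(3) The gradients on the two facets are $(x,1,0,1)$ and $(0,0,x,1)$. They span independent subspaces of dimension $d$ each. The argument for (2) gives $\alpha_1=\min\{1/(2d),\,p/d,\,(1-p)/d\}=p/d$. ∎

By the theorems of Lusin and Egorov, there are compact sets $\mathcal K\subseteq\mathcal U$ of prior mass arbitrarily close to one with the following properties. On $\mathcal K$, the map $u\mapsto\bar\nu_u$ is continuous in total variation, Lemma A.3 holds uniformly, the prior density is bounded, and every $u$ has a generic preimage. We call such a set a *core*.

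We will use one consequence of Bayes' rule twice. For a posterior $Q_t$ and a set $E$, let $q_t(x)=Q_t(h_u(x)=1)$ and $q_t^E(x)=Q_t(h_u(x)=1\mid E)$. If the next query is $x$, then
$$\begin{aligned}\mathbb E\big[Q_{t+1}(E)^2-Q_t(E)^2\mid\mathcal F_t,x\big]&=Q_t(E)^2\sum_y\frac{\big(\mathbb P(y\mid x,\mathcal F_t,E)-\mathbb P(y\mid x,\mathcal F_t)\big)^2}{\mathbb P(y\mid x,\mathcal F_t)}\\&\ge(1-2\eta)^2\,Q_t(E)^2\,\big(q_t^E(x)-q_t(x)\big)^2 .\end{aligned}\tag{3}$$

**Lemma A.4 (No region is missed).** For every measurable $\Gamma\subseteq\mathcal U$,
$$\lim_{t\to\infty}\ \limsup_{N\to\infty}\ \mathbb E\,\big|\pi_t(\Gamma)-\mathbb 1\{u^*\in\Gamma\}\big|=0 .$$
The expectation is nonincreasing in $t$ under any querying rule.

*Proof.* The expectation equals $2\,\mathbb E[\pi_t(\Gamma)(1-\pi_t(\Gamma))]$, which is nonincreasing because $\pi_t(\Gamma)$ is a martingale. Choose a core $\mathcal K$ such that $\mathcal K\cap\Gamma$ and $\mathcal K\setminus\Gamma$ are both compact. We claim that any distinct $u_0,u_0'\in\mathcal K$ have neighborhoods $E,E'$ in $\mathcal K$ such that, for all large $N$,
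$$\sum_t\mathbb E\big[(\pi_t(E)\pi_t(E'))^3\big]\le K.\tag{4}$$
Given the claim, cover $(\mathcal K\cap\Gamma)\times(\mathcal K\setminus\Gamma)$ by finitely many products $E\times E'$ and average over the first $t$ rounds. This gives $\mathbb E[\pi_t(\Gamma)(1-\pi_t(\Gamma))]\le2\pi(\mathcal K^c)+Kt^{-1/3}$, which proves the lemma.

If both classifiers are constant, take $E$ and $E'$ to be singletons. Then $|q_t^E-q_t^{E'}|=1$ at every query, and (3) gives (4).

Otherwise, their oriented pieces differ above a set of sites of positive measure. If they did not, Lemmas A.1 and A.2 would make $h_{u_0}h_{u_0'}$ almost everywhere equal to a locally constant function outside a closed set of dimension at most $d-2$. That function would be constant, and equal to $+1$ near a shared piece. This contradicts $u_0\ne u_0'$.

So, after swapping the two if necessary, some point of a piece $i$ of $u_0$ is not on an equally oriented piece of $u_0'$, and its site is covered by Lemma A.2(2) for $u_0'$. Say $o_i=+1$; the other case is symmetric. There are a box $Z\times J$ around this point and neighborhoods $E,E'$ with two properties:

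- For $u\in E$ and $z\in Z$, the label on $J$ jumps once, from $-1$ to $+1$, at a height $\psi_i(u,z)$ in the middle half of $J$.
- For $u\in E'$ and $z\in Z$, the label is nonincreasing on $J$.

Let $w_Z=\bar\nu_{u_0}(\{i\}\times Z)>0$. Shrink $E$ so that, for large $N$, the address law of each $u\in E$ is within $w_Z/16$ of $\bar\nu_{u_0}\otimes\mathrm{Unif}\{\pm\}$.

Fix $z\in Z$ and a median of $\psi_i(u,z)$ under $\pi_t(\cdot\mid E)$. Either $q_t^{E'}\le1/2$ everywhere above this median, or $q_t^{E'}\ge1/2$ everywhere below it. In the first case, suppose $u_t$ is in the top quarter of $E$ by height at $z$ and the address is $(i,z,+)$. Then $q_t^E\ge3/4$ at the query. In the second case, use the bottom quarter and the side $-$.

Integrating over $z$, we get $|q_t^E-q_t^{E'}|\ge1/4$ with probability at least $\pi_t(E)(w_Z/8-w_Z/16)$. On that event, one of $q_t^E$ and $q_t^{E'}$ differs from $q_t$ by at least $1/8$. By (3), the bounded submartingale $\pi_t(E)^2+\pi_t(E')^2$ has drift at least $c(\pi_t(E)\pi_t(E'))^3$. This proves (4). ∎

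### A.3 Local Analysis

Fix a core $\mathcal K$ and a nonconstant $u_0\in\mathcal K$. From now on, $M$, $k$, $r$ and $w$ refer to $u_0$. Fix $\delta\in(0,1)$ and $0<\gamma\le\delta\min_iw_i/100$.

Choose compact sets $Z_i\subset D_i(u_0)$ such that the law $\nu$ obtained by conditioning $\bar\nu_{u_0}$ on them is within $\gamma/3$ of $\bar\nu_{u_0}$. Let $\nu_i$ be the restriction of $\nu$ to piece $i$.

On each piece, choose $r(\{i\})$ sites at which the gradients $\nabla_u\psi_i(u_0,z)$ are independent. Let $v_i(u)$ be the vector of heights at these sites, and put $v=(v_1,\dots,v_M)$.

Let $B$ be a small closed ball around $u_0$. A *chart* is a measurable set $\Gamma\subseteq\mathcal K\cap B$ with $\pi(\Gamma)>0$. We write $\mathbb P_\Gamma$ for probability conditioned on $u^*\in\Gamma$. Constants may depend on the chart.

**Lemma A.5.** If $B$ is small enough, the following hold for all $u,u'\in B$.

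1. For some $r_0>0$, the tubes $\mathcal T_i=\{(z,s):z\in Z_i,\ |s-\psi_i(u_0,z)|\le r_0\}$ are disjoint subsets of $\mathcal X$, and $|\psi_i(u,z)-\psi_i(u_0,z)|\le r_0/2$ on $Z_i$. In $\mathcal T_i$, $h_u=+1$ exactly when $o_i(s-\psi_i(u,z))>0$. For $u\in\mathcal K$ and large $N$, the address law is within $\gamma$ of $\nu\otimes\mathrm{Unif}\{\pm\}$.
2. Any coordinates of $v$ with independent gradients at $u_0$ extend, by further coordinates of $v$, to a bi-Lipschitz coordinate system on $B$. Any $r(A)$ independent coordinates of $(v_i)_{i\in A}$ determine $\psi_i(u,z)$ for $i\in A$ and $z\in Z_i$. Also $|\psi_i(u,z)-\psi_i(u',z)|\le K|v_i(u)-v_i(u')|$ on $Z_i$.
3. $\nu_i\big\{z:\ |\psi_i(u,z)-\psi_i(u',z)|<c\,|v_i(u)-v_i(u')|\big\}\le\gamma$.
4. The distance $\mathsf d(u,u')=\mu(h_u\ne h_{u'})$ is at least $c|u-u'|$. For every coupling $(u,u')$ of two copies of $\pi(\cdot\mid\Gamma)$ and every $\rho>0$,
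$$\mathbb E\big[\mathsf d(u,u')\,\mathbb 1\{|u-u'|\le\rho\}\big]\le K\rho .$$

*Proof.* Claim 1 follows from compactness of the $Z_i$, Lemma A.2 and the definition of a core.

For claim 2, the map $v$ has rank $k$, so the inverse function theorem applies. For $i\in A$, constancy of $r(A)$ puts $\nabla_u\psi_i$ in the span of the $r(A)$ chosen gradients. On a coordinate box, $\psi_i$ is therefore a smooth function of those coordinates and $z$ alone. In particular, $\psi_i(u,z)=\Psi_i(v_i(u),z)$ with $\Psi_i$ smooth.

For claim 3, let $e$ be a unit vector. The function $z\mapsto\langle\nabla\Psi_i(v_i(u_0),z),e\rangle$ is a directional derivative of $\psi_i$ at $u_0$, so it is analytic on the connected set $D_i(u_0)$. It is not identically zero, because its values at the chosen sites are the coordinates of $e$. Hence its zero set is null.

By compactness of the unit sphere, there is $c>0$ such that, for every $e$, this function has absolute value at most $2c$ only on a set of $\nu_i$-mass at most $\gamma$. Shrink $B$ so that these directional derivatives vary by at most $c$ over the convex hull of $v_i(B)$. The mean value theorem gives claim 3.

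For claim 4, the two classifiers disagree between their heights in each tube, where $\varphi$ is bounded below. Sets of $\nu_i$-mass at least $w_i/2$ have Lebesgue measure bounded below. So claims 2 and 3 give $\mathsf d(u,u')\ge c|u-u'|$.

For the upper bound, the label of any fixed $x$ changes at most $K$ times along any segment in $U$. Hence $\int_B\mathsf d(u,u+y)\,du\le K|y|$ for small $y$. Let $\bar{\mathsf d}(u)$ be the average of $\mathsf d(u,u+y)$ over $|y|\le2\rho$, so that $\int_B\bar{\mathsf d}\le K\rho$. If $|u-u'|\le\rho$, averaging the triangle inequality over the $\rho$-ball around $u$ gives $\mathsf d(u,u')\le2^k(\bar{\mathsf d}(u)+\bar{\mathsf d}(u'))$. The prior density is bounded on $\Gamma$, so the claim holds for small $\rho$. For larger $\rho$ it holds after increasing $K$. ∎

**Reduction to charts.** Whatever ball is chosen around each $u_0$, finitely many of them cover the nonconstant part of $\mathcal K$, and they yield a finite partition into charts, up to a null set. By (2), $\alpha_m$ is continuous there. It therefore suffices to prove each bound under $\mathbb P_\Gamma$, with $\alpha_m$ evaluated at $u_0$, for a ball that may depend on $u_0$ and on the desired accuracy and failure probability.

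**Lemma A.6.** Suppose all queries lie in a set of $n\ge1$ pool points that is independent of the teacher. Then $\mathbb P_\Gamma(\operatorname{err}(\hat h)\le\rho)\le Kn\rho$.

*Proof.* Condition on the pools, the label flips and the learner's randomness. The output is then a function of the teacher's labels on the $n$ points. Along a line in $B$, this label vector takes at most $Kn$ values. By Lemma A.5(4), each output has error at most $\rho$ only for teachers in a set of diameter $K\rho$. Integrate over parallel lines. ∎

### A.4 Information Gain Analysis

Work under $\mathbb P_\Gamma$, where the posterior of $u^*$ is $Q_t=\pi_t(\cdot\mid\Gamma)$. Call $t$ *good* if $\pi_t(\Gamma)\ge1-\gamma$. By Lemma A.4, all but $o_P(T)$ of the times $t<T$ are good. At a good time, the pair formed by $u_t$ and the address has law within $2\gamma$ of $Q_t\otimes\nu\otimes\mathrm{Unif}\{\pm\}$.

A *scale* is a number $a\in[0,\kappa)$, with resolution $\rho=e^{-aT}$. For large $T$ we have $(\ln N)/N\le\rho$. Choose three constants that do not depend on $\rho$:

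- $K_0\ge2$ is such that each $\psi_i(\cdot,z)$, $z\in Z_i$, varies by at most $(K_0-1)\rho$ over subsets of $B$ of diameter $\rho$ in $u$ or in $v_i$.
- $K_1$ exceeds both $K_0/c$ and the diameter of $v(B)$, with $c$ from Lemma A.5(3).
- $\beta>0$ is such that a ball of radius $2K_0\rho/c$ in the range of any $v_i$ meets at most $\gamma/\beta$ grid cubes of side $\rho$.

At time $t$ and scale $a$, piece $i$ is **diffuse** if $v_i(u)$ lies in each grid cube of side $\rho$ with $Q_t$-probability at most $\beta$. It is **located** if $v_i(u)$ lies in some closed ball of radius $K_1\rho$ with $Q_t$-probability at least $1-\delta$.

**Lemma A.7.** For each piece and scale, the expected number of good times at which the piece is neither diffuse nor located stays bounded as $T\to\infty$.

*Proof.* Let $\Phi_t=\sum_EQ_t(E)^2\le1$, where $E$ ranges over the preimages of the grid cubes under $v_i$. Each term is a submartingale. It suffices to show that $\Phi_t$ has drift at least some $c'>0$ at the times in question.

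Since the piece is not diffuse, some $E$ has $Q_t(E)>\beta$. Pick $u_E\in E$. Since the piece is not located, the set $\{u:|v_i(u)-v_i(u_E)|>K_1\rho\}$ has mass more than $\delta$.

Apply Lemma A.5(3) and Markov's inequality. Outside a set of sites of $\nu_i$-mass $2\gamma$, at least half of that mass has height more than $K_0\rho$ away from $\psi_i(u_E,z)$. So at sites of total $\nu_i$-mass at least $w_i/2$, posterior mass at least $\delta/4$ lies that far away on one side.

Take such a site $z$, and suppose that side is above. Suppose $u_t$ is in the top $\delta/8$ fraction of $E$ by height at $z$, and the address is $(i,z,+)$. Then the query height $s$ is at most $\psi_i(u_E,z)+K_0\rho$, so
$$Q_t\big(\psi_i(u,z)<s\mid E\big)\ge1-\delta/8,\qquad Q_t\big(\psi_i(u,z)<s\big)\le1-\delta/4 .$$
Hence $|q_t^E-q_t|\ge\delta/8$ at the query. The other side is symmetric.

By Lemma A.5(1), applied to each $u\in E$, this event has probability at least
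$$\pi_t(\Gamma)\,Q_t(E)\,(w_i\delta/32-\gamma)\ge\beta w_i\delta/100 .$$
Inequality (3) gives the required drift. ∎

Below, $\Delta_\gamma$ denotes a quantity that depends only on $\gamma$, $M$ and $\eta$, and that tends to zero with $\gamma$. Write $\mathcal T_A=\bigcup_{i\in A}\mathcal T_i$.

**Lemma A.8 (Uniform rank).** Suppose $t$ is good and all pieces outside $A$ are diffuse at scale $a$. Let $x=x_{t+1}$. Then
$$\Big|\,\mathbb E\big[G(q_t(x))\,\mathbb 1\{x\in\mathcal T_{A^c}\}\mid\mathcal F_t\big]-\mathsf I\,w(A^c)\Big|\le\Delta_\gamma .$$
Moreover, for every cube $Y\subset\mathbb R^k$ of side $\rho$,
$$\mathbb P_\Gamma\big(x\in\mathcal T_{A^c}\text{ and }h_u(x)\text{ is not constant over }u\in Y\cap B\ \big|\ \mathcal F_t\big)\le\Delta_\gamma .$$

*Proof.* Define $\omega_i(z)=\sup_sQ_t(|\psi_i(u,z)-s|\le K_0\rho)$. Its square is at most the probability that two independent draws from $Q_t$ have heights within $2K_0\rho$ of each other. For a diffuse piece, Lemma A.5(3) therefore gives
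$$\int\omega_i^2\,d\nu_i\le(Q_t\otimes Q_t)\big(|v_i(u)-v_i(u')|\le2K_0\rho/c\big)+\gamma\le2\gamma .\tag{5}$$

At a cost of $2\gamma$ in probability, assume that $u_t\sim Q_t$ and $(i,z)\sim\nu$ are independent, and that the query height $s$ is within $(\ln N)/N$ of $\psi_i(u_t,z)$. Given $(i,z)$, the quantile of $\psi_i(u_t,z)$ under $Q_t$, with ties broken at random, is uniform on $[0,1]$.

This quantile differs from $F=Q_t(\psi_i(u,z)<s)$ by at most $\omega_i(z)$. Also $G(q_t(x))=G(F)$, because $q_t(x)\in\{F,1-F\}$ and $G$ is symmetric. The first claim follows from (5) and the uniform continuity of $G$.

For the second claim, fix $u_Y\in Y\cap B$. The label can vary over $Y\cap B$ only if $\psi_i(u_t,z)$ is within $K_0\rho$ of $\psi_i(u_Y,z)$. Given $(i,z)$, this has probability at most $\omega_i(z)$. Apply (5) again. ∎

We next turn these conditional means into a pathwise bound. Let $Y^*$ be the grid cube of side $\rho$ that contains $u^*$, and put $S_t=-\ln Q_t(Y^*)\ge0$. By Bayes' rule, $S_t-S_{t+1}=R_t-R_t'$, where
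$$R_t=-\ln\mathbb P_\Gamma(y_{t+1}\mid x_{t+1},\mathcal F_t),\qquad R'_t=-\ln\mathbb P_\Gamma(y_{t+1}\mid x_{t+1},\mathcal F_t,Y^*).$$
Both have second moments at most $2$. Their conditional means satisfy
$$\begin{aligned}\mathbb E[R_t\mid x_{t+1},\mathcal F_t]&=\mathsf H(\eta)+G(q_t(x_{t+1})),\\ \mathbb E[R'_t\mid x_{t+1},\mathcal F_t,Y^*]&=\mathsf H(\eta)+G(q_t^{Y^*}(x_{t+1})),\\ \mathbb E[R_t-R'_t\mid x_{t+1},\mathcal F_t,Y^*]&\ge0 .\end{aligned}\tag{6}$$
The last line holds because that mean is a Kullback–Leibler divergence.

Let $\chi_t$ indicate that the hypothesis of Lemma A.8 holds at time $t$ and that $x_{t+1}\in\mathcal T_{A^c}$. Split the increment as
$$S_t-S_{t+1}=\chi_tR_t-\chi_tR_t'+(1-\chi_t)(R_t-R_t').$$
Compensate the first term in the filtration $(\mathcal F_t)$, and the other two in the filtration enlarged by $Y^*$. The next query has the same conditional law in both filtrations, so the terms $\mathsf H(\eta)$ cancel. Also $G(q_t^{Y^*})$ vanishes unless the label varies over $Y^*\cap B$. By Doob's inequality, the three martingales are $O_P(\sqrt T)$ uniformly in time.

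Lemmas A.7 and A.8 now give
$$S_\sigma-S_{\sigma'}\ge\big(\mathsf I\,w(A^c)-2\Delta_\gamma\big)(\sigma'-\sigma)-o_P(T).\tag{7}$$
This holds uniformly over intervals $[\sigma,\sigma')\subseteq[0,T)$ during which no piece outside $A$ is located at scale $a$.

### A.5 Test Error Analysis

**Lemma A.9.** Fix $M$ and $\lambda,\bar a,\epsilon>0$. For all large $J$, the following holds on the grid $\{j\bar a/J:0\le j\le J\}$. Let $\tau_1,\dots,\tau_M$ be nondecreasing functions from the grid to $[0,1]$ that vanish at $0$, and let $\tau=\max_i\tau_i$. Suppose that for all grid points $a_1<a_2$ and all $A\subsetneq[M]$,
$$\min_{i\notin A}\tau_i(a_2)\le\max\Big\{\tau(a_1),\ \max_{i\in A}\tau_i(a_2)\Big\}+\frac{a_2-a_1}{\lambda}+\frac1J .\tag{8}$$
Then $\tau(a)\le a/\lambda+\epsilon$ at every grid point.

*Proof.* Otherwise, take counterexamples with $J\to\infty$ and extend them to step functions on $[0,\bar a]$. By Helly's theorem, a subsequence converges pointwise. The limits satisfy (8) for all $a_1<a_2$, without the term $1/J$.

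Sort the values $\tau_i(a_2)$, and apply (8) to each proper initial segment $A$ of this order. This shows that the limit $\tau$ is $(M/\lambda)$-Lipschitz. In particular, the maxima converge uniformly.

Let $a$ be a point where $\tau$ and all the $\tau_i$ are differentiable, and let $A=\{i:\tau_i(a)<\tau(a)\}$. For $i\in A$, $\tau_i$ stays below $\tau(a)$ near $a$. For $i\notin A$, the function $\tau-\tau_i\ge0$ vanishes at $a$, so $\tau_i'(a)=\tau'(a)$. Taking $a_1=a$ and $a_2\downarrow a$ in (8) gives $\tau'(a)\le1/\lambda$.

Such points have full measure, so $\tau(a)\le a/\lambda$ everywhere. This contradicts the choice of the counterexamples. ∎

Put $\lambda=\mathsf I\,\alpha_m(u_0)$, and fix $\bar a\in(0,\kappa)$ and $\epsilon\in(0,1)$. The remaining parameters are chosen in this order:

1. Take $J\ge\bar a/\epsilon$ as in Lemma A.9.
2. Set $\delta=\epsilon/(M(J+1))$.
3. Take $\gamma$ small enough for Appendix A.3, with $3\Delta_\gamma\le\mathsf I\min_iw_i/J$ and $\Delta_\gamma+2\gamma<\epsilon$.
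4. Take $B$ as in Lemma A.5.

For a grid scale $a$, let $t_i(a)$ be the first time $t<T$ at which piece $i$ is located, or $T$ if there is none. These stopping times are nondecreasing in $a$, and $t_i(0)=0$. Put $t(a)=\max_it_i(a)$.

When $t_i(a)<T$, record a ball that witnesses the location. Let $\mathcal E$ be the event that every recorded ball contains the corresponding $v_i(u^*)$. Each ball fails with probability at most $\delta$, so $\mathbb P_\Gamma(\mathcal E)\ge1-\epsilon$.

**Lemma A.10.** On $\mathcal E$, outside an event of vanishing probability, $t(a)\le(a/\lambda+\epsilon)T$ for every grid scale $a$.

*Proof.* We verify (8) for $\tau_i=t_i/T$. Let
$$\sigma=\max\Big\{t(a_1),\ \max_{i\in A}t_i(a_2)\Big\},\qquad\sigma'=\min_{i\notin A}t_i(a_2).$$
We may assume $\sigma<\sigma'$. By time $\sigma$, balls have then been recorded for all pieces at scale $a_1$, and for the pieces in $A$ at scale $a_2$. By Lemma A.5(2), the points of $B$ compatible with these balls meet at most $n=Ke^{(k-r(A))(a_2-a_1)T}$ grid cubes of side $e^{-a_2T}$.

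Among these cubes, those with $Q_\sigma$-mass below $e^{-\sqrt T}/n$ have total mass at most $e^{-\sqrt T}$. So on $\mathcal E$, at scale $a_2$,
$$S_\sigma\le(k-r(A))(a_2-a_1)T+o_P(T).$$
Combining this with (7) and $S_{\sigma'}\ge0$ gives
$$\mathsf I\,w(A^c)\,\frac{\sigma'-\sigma}T\le(k-r(A))(a_2-a_1)+2\Delta_\gamma+o_P(1).$$
By (2), $k-r(A)\le\mathsf I\,w(A^c)/\lambda$. The choice of $\gamma$ now yields (8). There are finitely many triples $(a_1,a_2,A)$, so Lemma A.9 applies. ∎

*Proof of Theorem 3.2.* By Lemma A.4, $u_T$ can be coupled with a fresh sample from $Q_T$ so that the two agree with probability $1-o(1)$.

**Upper bound on the error.** Take $\bar a<\min\{\lambda,\kappa\}$, and take $\epsilon$ with $\bar a/\lambda+\epsilon<1$. By Lemmas A.10 and A.5(2), there is an $\mathcal F_T$-measurable set of diameter at most $Ke^{-\bar aT}$ that contains $u^*$ with probability at least $1-\epsilon-o(1)$.

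A sample from $Q_T$ has the same joint law with the data as $u^*$ does. So it lies in this set with the same probability. Lemma A.5(4) and Markov's inequality give
$$\mathbb P_\Gamma\big(\operatorname{err}(h_{\theta_T})\le Te^{-\bar aT}\big)\ge1-2\epsilon-o(1).$$

**Lower bound on the error.** Lemma A.6 with $n=mNT$ shows that the exponent is at most $\kappa$. It remains to show that it is at most $\lambda$ when $\lambda<\kappa$. Take $\bar a\in(\lambda,\kappa)$, and take $\epsilon$ with $k(\lambda+1)\epsilon<\bar a-\lambda$.

Let $A$ attain the minimum in (2), and put $j=k-r(A)\ge1$, so that $\mathsf I\,w(A^c)=\lambda j$. Minimality forces $r(A\cup\{i\})>r(A)$ for every $i\notin A$. Let $v'$ consist of $r(A)$ independent coordinates of $(v_i)_{i\in A}$. By Lemma A.5, $v'(u^*)$ determines the teacher's labels in $\mathcal T_A$. Put $\sigma=\min_{i\notin A}t_i(\bar a)$.

*Step 1: a change of measure.* Define a law $\tilde{\mathbb P}$ that differs from $\mathbb P_\Gamma$ in one respect. The label of a query outside $\mathcal T_A$ is drawn from the predictive law $\mathbb P_\Gamma(y\mid x,\mathcal F_t)$, without consulting the teacher. On histories that are impossible under $\mathbb P_\Gamma$, the query and predictive laws are arbitrary functions of the history.

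Under $\tilde{\mathbb P}$, the observations depend on $u^*$ only through $v'(u^*)$. Up to time $\sigma$, the likelihood ratio of $\mathbb P_\Gamma$ to $\tilde{\mathbb P}$ is
$$L=\prod_{t<\sigma:\ x_{t+1}\notin\mathcal T_A}\frac{\mathbb P_\Gamma(y_{t+1}\mid x_{t+1},u^*)}{\mathbb P_\Gamma(y_{t+1}\mid x_{t+1},\mathcal F_t)} .$$
Under $\mathbb P_\Gamma$, the logarithm of each numerator has mean $-\mathsf H(\eta)$ given the past, the query and the teacher. Each denominator contributes $R_t$. By (6) and Doob's inequality,
$$\ln L=\sum_{t<\sigma}G(q_t(x_{t+1}))\,\mathbb 1\{x_{t+1}\notin\mathcal T_A\}+O_P(\sqrt T).$$
At a good time, the query misses all tubes with probability at most $2\gamma$. Before $\sigma$, no piece outside $A$ is located at scale $\bar a$. So Lemmas A.7 and A.8 give, with probability $1-o(1)$,
$$\ln L\le\lambda j\sigma+\epsilon T .\tag{9}$$

*Step 2: a small region containing the teacher.* Let $a_\sigma$ be the largest grid point with $a_\sigma/\lambda+\epsilon<\sigma/T$, or $0$ if there is none. Then $a_\sigma T\ge\lambda\sigma-(\lambda+1)\epsilon T$. On the event of Lemma A.10, all balls at scale $a_\sigma$ are recorded by time $\sigma$.

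If $\sigma<T$, let $i\notin A$ be a piece located at time $\sigma$ and scale $\bar a$, and let $\hat v$ be the center of its ball. If $\sigma=T$, fix any $i\notin A$ and let $\hat v=v_i(u_T)$.

Let $\Omega$ be the set of $u\in B$ that are compatible with all the balls at scale $a_\sigma$ and satisfy $|v_i(u)-\hat v|\le Ke^{-\bar aT}$. Set $\Omega=\emptyset$ if those balls are not recorded by time $\sigma$, or if $\sigma=T$ and $u_T\notin\Gamma$. For large $K$, Lemma A.5(4) shows that $u^*\in\Omega$ on the event $\mathcal E\cap\{\operatorname{err}(h_{\theta_T})\le e^{-\bar aT}\}$, up to vanishing probability.

*Step 3: the region is too small.* Some coordinate of $v_i$ is independent of $v'$. So by Lemma A.5(2), each slice of $\Omega$ with $v'$ fixed has $j$-dimensional volume at most $Ke^{-(j-1)a_\sigma T-\bar aT}$.

Under $\tilde{\mathbb P}$, the pair $(\Omega,\sigma)$ is independent of $u^*$ given $v'(u^*)$, and $u^*$ has a bounded density. Integrating slice by slice gives
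$$\mathbb P_\Gamma\big(u^*\in\Omega\text{ and (9) holds}\big)\le\tilde{\mathbb E}\big[e^{\lambda j\sigma+\epsilon T}\,\mathbb 1\{u^*\in\Omega\}\big]\le Ke^{(\lambda-\bar a+k(\lambda+1)\epsilon)T}\to0 .$$
Thus $\mathbb P_\Gamma(\operatorname{err}(h_{\theta_T})\le e^{-\bar aT})\le\epsilon+o(1)$. The reduction to charts completes the proof. ∎

### A.6 Optimal Exponent Analysis

*Proof of Theorem 3.4, parts 1 and 3.* Lemma A.6 gives part 3 with $n=T$, and it gives the bound $\kappa$ with $n=mNT$.

For the bound $\mathsf C/k$, compare with the law under which all labels are fair coins. The log-likelihood ratio is $\sum_t\ln\big(2\,\mathbb P(y_t\mid x_t,\theta^*)\big)$, which equals $\mathsf CT+O_P(\sqrt T)$ under $\mathbb P_\Gamma$.

Under the fair-coin law, $\hat h$ is independent of the teacher. By Lemma A.5(4), it then has error at most $e^{-aT}$ with probability at most $Ke^{-kaT}$. Hence
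$$\mathbb P_\Gamma\big(\operatorname{err}(\hat h)\le e^{-aT}\big)\le o(1)+Ke^{\mathsf CT+T^{2/3}-kaT},$$
which tends to zero for $a>\mathsf C/k$. ∎

*Proof of Theorem 3.4, part 2.* Fix $\xi\in(0,1)$ and use the following strategy.

- Run Uncertainty Sampling for $\lceil\sqrt T\rceil$ rounds, and let $\hat k$ be the posterior mode of $\max\{k,1\}$.
- In each later round, use Uncertainty Sampling with probability $T^{-1/2}$.
- Otherwise play a *voting round*. Among $N'=\min\{N,\lceil e^{(1-\xi)\mathsf CT/\hat k}\rceil\}$ pool points, query the one with $\pi_t(h_\theta(x)=1)$ closest to $1/2$.
- Return a posterior sample.

We work in a chart with $\delta$ and $\gamma$ small. By Lemma A.4, $\hat k=k$ with probability $1-o(1)$, and we restrict to this event. All but $o_P(T)$ times are good. The process $\Phi_t$ is a submartingale under any rule, so Lemma A.7 holds with the bound $O(\sqrt T)$.

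Let $\kappa'=\min\{\kappa,(1-\xi)\mathsf C/k\}$. Fix $a\in(0,\kappa')$, and put $a'=(1-\xi/2)\mathsf C/k>\kappa'$.

*The total information is bounded.* Define $Y^*$ and $S_t$ using cubes of side $e^{-a'T}$. Counting cubes as in Lemma A.10 gives $S_0\le ka'T+o_P(T)$.

Draw $u'$ from $Q_t(\cdot\mid Y^*)$, independently of the new pool. Its marginal law is $\pi(\cdot\mid\Gamma)$. By Lemma A.5(4), $u'$ and $u^*$ disagree on one of the $N'$ points with probability at most $KN'e^{-a'T}\to0$. Given the query, the past and $Y^*$, they disagree at the query with probability $2q_t^{Y^*}(1-q_t^{Y^*})$. Therefore $\mathbb E\,G(q_t^{Y^*}(x_{t+1}))\to0$, uniformly over voting rounds.

The other rounds number $O_P(\sqrt T)$. Summing (6) and using $S_T\ge0$ gives
$$\sum_{t<T}G(q_t(x_{t+1}))\le(1-\xi/2)\,\mathsf CT+o_P(T).\tag{10}$$

*A diffuse piece gives nearly full information.* Suppose $t$ is good and piece $i$ is diffuse at scale $a$. By (5), for small $\gamma$ the sites with $\omega_i(z)\le\gamma^{1/4}$ have $\nu_i$-mass at least $w_i/2$. Their Lebesgue measure is therefore bounded below.

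At such a site, every point within $e^{-aT}$ of the median height has $|q_t-1/2|\le\gamma^{1/4}$. These points have $\mu$-measure at least $ce^{-aT}$, and $N'e^{-aT}$ grows exponentially. So, with probability $1-o(1)$, every such voting round selects a point with $|q_t-1/2|\le\gamma^{1/4}+2\gamma$. For small $\gamma$, that point has $G(q_t)\ge(1-\xi/4)\mathsf C$.

*Conclusion.* By (10), at most $(1-\xi/4)T+o_P(T)$ times have a diffuse piece. At only $o_P(T)$ times is some piece neither diffuse nor located. So, with probability $1-o(1)$, there is a time before $T$ at which every piece is located at scale $a$.

At the first such time, the witnessing balls all contain the teacher's coordinates, except with probability $M\delta$. The upper-bound argument in the proof of Theorem 3.2 now gives error at most $Te^{-aT}$ with probability at least $1-2M\delta-o(1)$.

The strategy thus has exponent at least $\min\{\kappa,(1-\xi)\mathsf C/k\}$ in probability. Let $\xi$ tend to zero slowly enough as $T\to\infty$, and combine with part 1. ∎
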